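\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\Rn}{\mathcal{R}_n}

\title{Minimax estimation of conditional treatment effects in causal graphs at every smoothness level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately an identifiable conditional treatment effect can be estimated in a fixed, known causal graph that may contain hidden variables. All conditional densities are bounded away from zero and H\"older smooth of a common order $s>0$, which may be arbitrarily small. First, we construct a third-order estimator whose error is at most $n^{-\rho}$ up to logarithms, where
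\[
\rho=\min\left\{\frac{s}{2s+\kappa},\ \frac{4s}{4s+d+\min(2\kappa,\bk)}\right\}.
\]
Here $d$ is the largest number of continuous observed variables in one conditional density, $\bk$ is the largest number of continuous conditioning or treatment variables in one, and $\kappa$ is the latter count over the densities on which the effect depends. Second, for all values of $(s,\kappa,\bk,d)$, we prove that $\rho$ is the minimax exponent of the hardest problem with those values. Third, we obtain exact exponents for standard designs. With $p$ continuous baseline covariates that enter every other density, and conditioning on $k$ of them, the exponent is $\min\{s/(2s+k),\,4s/(4s+p+k)\}$. This holds under unconfoundedness and for every other graph on binary observed variables in which the effect is identifiable and not identically zero. When the second term of $\rho$ is the smaller, we do not determine the exponent of every individual graph.
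\end{abstract}

\noindent\textbf{Keywords:} Affiliation; Conditional average treatment effect; Hidden variables; Higher-order estimation; Minimax rate.

\section{Introduction}

The conditional average treatment effect (CATE) $E(Y_{(1)}-Y_{(0)}\mid X_1)$ describes how a treatment effect varies with a $k$-dimensional part $X_1$ of a covariate vector $X\in\mathbb R^p$. Under unconfoundedness, Abrevaya, Hsu and Lieli (2015) estimated it by inverse probability weighting, and Li, Zhou and Zhu (2020) by outcome regression. The latter authors found that the error in fitting the regression affects the asymptotic variance only when all of $X_1$ is among its arguments. They call this relation the \emph{affiliation} of $X_1$. Their analysis compares particular estimators under strong smoothness conditions: the nonparametric estimator requires a kernel of order at least $p$.

With little smoothness, confounding slows the rate itself. For the unconditional effect under unconfoundedness, Robins et al.\ (2009) proved the lower bound $n^{-4s/(4s+p)}$. Robins et al.\ (2008) attained it with higher-order influence functions, under a condition on the covariate density. Kennedy et al.\ (2024) treated conditioning on the whole of $X$; see also Hou and Li (2026) and Liu and Neykov (2026). Bonvini and Kennedy (2022) gave higher-order upper bounds for dose--response curves. These papers allow unequal smoothness of the functions involved, but each concerns one identification formula.

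For general graphs, Shpitser and Pearl (2006) determined which conditional effects are identifiable. The available estimators, such as those of Jung, Tian and Bareinboim (2021), Bhattacharya, Nabi and Shpitser (2022) and Guo and Nabi (2024), are of first order. They typically need nuisance errors below $n^{-1/4}$, and with hidden variables a nuisance function can depend on every observed variable. We know of no theory that covers all identifiable effects at low smoothness. We therefore ask the following questions.

\begin{description}
\item[Q1.] What rate can be guaranteed for an arbitrary identifiable conditional effect, however small the smoothness is?
\item[Q2.] Which affiliations matter? Does it matter how $X_1$ enters a function, such as the propensity score, on which the effect does not depend?
\item[Q3.] In the usual CATE model, how much smoothness does the oracle rate require, and what is the rate below that threshold?
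\end{description}

We work with a fixed, known graph and a binary or bounded outcome. All conditional densities, including those of the covariates, are bounded away from zero and have a common H\"older order $s$. The answers are as follows.

\begin{description}
\item[A1.] The rate $n^{-\rho}$ of the abstract is attainable up to logarithms for every identifiable effect and every $s>0$ (Theorem~\ref{th:upper}). No larger function of $(s,\kappa,\bk,d)$ has this property (Theorem~\ref{th:sharp}). The exponent does not involve the total number of variables. In particular, every identifiable unconditional effect of binary treatments is root-$n$ estimable when $s>d/4$.
\item[A2.] When $s$ is large, $\rho$ involves only the affiliation number $\kappa$ of the densities on which the effect depends. When $s$ is small, the affiliation of the other densities also lowers the worst-case exponent, until $\bk$ reaches $2\kappa$. Beyond that point it does no further harm.
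\item[A3.] With unrestricted dependence on $X$, the oracle exponent $s/(2s+k)$ is attainable if and only if $s\ge(p-3k)/4$. Below this threshold the exponent is $4s/(4s+p+k)$. The same holds for front-door, napkin and all other identifying graphs on binary observed variables (Section~\ref{sec:app}).
\end{description}

Several ingredients are borrowed. Estimating the terms of a Taylor expansion goes back at least to Birg\'e and Massart (1995), and Koltchinskii and Li (2023) use independent subsamples for this purpose. Truncating a cubic term by resolution appears in Kerkyacharian and Picard (1996) and Robins et al.\ (2008). Sparse grids are classical (D\~ung, Temlyakov and Ullrich, 2018), and rates for fully observed Bayesian network densities are known (Bos and Schmidt-Hieber, 2024). Our lower bounds use random-sign mixtures (Ingster and Suslina, 2003; Robins et al., 2009). What is new is the analysis of an arbitrary identification formula in three norms at once, the exponent that results, and the construction showing that it is sharp.

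Section~\ref{sec:main} gives the estimator and the theorems, Section~\ref{sec:app} applies them to three models, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Estimation and its minimax properties}\label{sec:main}

Let $G$ be a directed acyclic graph with $N$ vertices, each observed or hidden. The \emph{family} $F_j$ of a vertex $j$ consists of $j$ and its parents. Its \emph{mechanism} $f_j(x_{F_j})$ is the conditional density of $x_j$ given the parents, with respect to a probability measure $\mu_j$. The joint density is $\prod_jf_j$. Integrating out the hidden variables gives the observed density $f$ with respect to the product $\mu$ of the observed $\mu_j$. We have $n$ independent observations from $f$.

Let the treatments $A$, the conditioning variables $V$ and the outcome $\{Y\}$ be disjoint sets of observed vertices. The intervention $do(a)$ removes the mechanisms of $A$ and sets $x_A=a$. The targets are
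\[
\theta(a,v)=E\{Y\mid do(a),V=v\},\qquad \tau=\theta(a,v)-\theta(a',v).
\]

Delete $A$ from $G$, keep only $Y$, $V$ and their ancestors, and delete the edges leaving $V$. Let $R$ be the connected component of $Y$ in what remains. Its mechanisms are called \emph{relevant}; they are the requisite nodes of Shachter (1998). In the conditional density of $Y$, the mechanisms of non-ancestors integrate to one and those of the other components cancel. Hence
\begin{equation}\label{eq:q}
\theta(a,v)=\frac{q(1,a,v)}{q(0,a,v)+q(1,a,v)},\qquad
q(y,a,v)=\int\prod_{j\in R}f_j\ \prod_{j\in R\setminus(V\cup\{Y\})}d\mu_j
\end{equation}
for binary $Y$. Fix $s>0$ and $0<c_0<1<L$. We use the following conditions.

\begin{description}
\item[(C1).] (State spaces and overlap) Each observed variable is binary or continuous with values in $[0,1]$, and its $\mu_j$ is uniform. For a hidden variable, the state space and $\mu_j$ are arbitrary and unknown. The outcome is binary and has no children. Every $f_j$ is at least $c_0$.
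\item[(C2).] (Smoothness) As a function of its continuous observed arguments, every $f_j$ has H\"older norm at most $L$, for each value of its other arguments. The norm is the maximum of the suprema of the partial derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$, where $\ell=\lceil s\rceil-1$.
\item[(C3).] (Identification) We have $q=\Phi(f)$, where $\Phi$ is a fixed finite composition of products, quotients and integrations over observed variables.
\item[(C4).] (For lower bounds only) The continuous coordinates of $(a,v)$ lie in $(0,1)$. Some treatment $D\in A$ with $a_D\ne a'_D$ has a child in $R$.
\end{description}

Condition (C3) holds whenever $P(y\mid do(a),v)$ is identifiable. Indeed, $q$ is the density of $(Y,V\cap R)$ under an intervention on $A\cup(V\setminus R)$, and $V\setminus R$ is the set of conditioning variables that rule~2 of the do-calculus turns into interventions. The conditional effect is identifiable if and only if this joint effect is, and the ID algorithm then returns a formula for it (Shpitser and Pearl, 2006, Theorems 4 and 6; for positive laws, Kivva, Etesami and Kiyavash, 2023, Theorem 3). The formula uses only the three operations in (C3); see Tian (2004, Lemmas 2 and 3) and Huang and Valtorta (2006). The identities behind it rest on the factorization and on interchanging sums, so they hold for integrals by Fubini's theorem.

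If no treatment as in (C4) exists, then $\tau=0$ by \eqref{eq:q}. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean, so only its conditional mean has to be smooth.

\subsection{Affiliation numbers}

Let $O_c$ be the set of continuous observed vertices and let $T=O_c\cap(A\cup V)$. Define
\[
\kappa=\max_{j\in R}|F_j\cap T|,\qquad \bk=\max_j|F_j\cap T|,\qquad d=\max_j|F_j\cap O_c| .
\]
Thus $0\le\kappa\le\bk\le d$, and we assume $d\ge1$. When $T=X_1$, the count $|F_Y\cap T|$ is the number $k-q$ of shared coordinates in Li, Zhou and Zhu (2020). Put
\begin{equation}\label{eq:rho}
\lambda=\min(2\kappa,\bk),\qquad
\rho=\min\left\{\frac{s}{2s+\kappa},\ \frac{4s}{4s+d+\lambda}\right\}.
\end{equation}
We call the range $d+\lambda>4s+4\kappa$, where the second term is the smaller, the \emph{rough regime}.

Write $\Rn=\inf_{\hat\tau}\sup E|\hat\tau-\tau|$, with the supremum over all models on $G$ that satisfy (C1) and (C2). The \emph{minimax exponent} is the limit of $-\log\Rn/\log n$.

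\subsection{A third-order estimator}

Let $P_i$ be the orthogonal projection in $L_2[0,1]$ onto functions that are polynomials of degree at most $N\lceil s\rceil$ on each dyadic interval of length $2^{-i}$. Put $\Delta_0=P_0$ and $\Delta_i=P_i-P_{i-1}$. For a multi-index $\bi$ over continuous variables, $\Delta_\bi$ is the tensor product of these operators; it leaves binary variables alone. Write $|\bi|$ for the sum of the entries and $\bi_S$ for the entries in a set $S$.

The \emph{level} of $\bi\in\mathbb N_0^{O_c}$ is the least integer $l\ge0$ such that
\[
|\bi|\le dl\quad\text{and}\quad|\bi_T|\le\bk l .
\]
Let $\Pi_l$ be the sum of the $\Delta_\bi$ of level $l$, and let $\mathcal W_l$ be its range. Set
\[
J=\lfloor(\rho/s)\log_2n\rfloor,\qquad l_0=\lfloor(\log_2n)/(2s+d)\rfloor .
\]
For $z=(y,a,v)$, let $K_z$ be the function of the variables $(Y,A,V)$ such that
\[
\int K_z\,g\,d\mu=\sum_{\bi\in\mathbb N_0^T:\ |\bi|\le\kappa J}(\Delta_\bi g)(z)
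\]
for every bounded function $g$ of those variables. Define $\Psi(g)=\int K_z\Phi(g)\,d\mu$, and write $\Psi^{(m)}$ for its derivatives.

Split the data into four parts of size $\lfloor n/4\rfloor$, labelled $r=0,1,2,3$. Let $\hat f^{(r)}_l$ be the unbiased series estimator of $\Pi_lf$ from part $r$, obtained by replacing each coefficient by a sample mean. The pilot estimator is $\tilde f=\sum_{l\le l_0}\hat f^{(0)}_l$, replaced by $1$ if it leaves the interval $[c_0^N/2,\,2L^N]$ anywhere. With $\hat\delta^{(r)}_l=\hat f^{(r)}_l-\Pi_l\tilde f$, define
\begin{equation}\label{eq:est}
\hat q(z)=\Psi(\tilde f)+\sum_{m=1}^3\frac1{m!}\sum_{l_1+\dots+l_m\le J}
\Psi^{(m)}(\tilde f)\big[\hat\delta^{(1)}_{l_1},\dots,\hat\delta^{(m)}_{l_m}\big].
\end{equation}
Truncate $\hat q$ to $[c_0^N,L^N]$ and substitute it in \eqref{eq:q} to obtain $\hat\theta$.

\begin{theorem}\label{th:upper}
Suppose that (C1)--(C3) hold. There is a constant $C$, depending only on $G$, $A$, $V$, $Y$, $\Phi$, $s$, $c_0$ and $L$, such that for all $n\ge4$ and all $(a,v)$,
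\[
E|\hat\theta(a,v)-\theta(a,v)|\le C(\log n)^Cn^{-\rho}.
\]
A median of $O(\log n)$ such estimators, computed on disjoint subsamples and on a grid, satisfies the same bound with $\sup_{a,v}$ inside the expectation. If $\kappa=0$ and $s>d/4$, a different choice of $J$ gives the pointwise bound $Cn^{-1/2}$.
\end{theorem}

\begin{remark}
Three orders suffice however small $s$ is, because the fourth-order remainder has size $n^{-4s/(2s+d)}$ up to logarithms. The estimator recovers neither the hidden variables nor the individual mechanisms.
\end{remark}

\begin{remark}
Observed variables outside $A\cup V\cup\{Y\}$ may be declared hidden as long as (C3) still holds. This can lower $d$ and so improve the guarantee.
\end{remark}

\subsection{Lower bounds for a given graph}

\begin{theorem}\label{th:lower}
Suppose that (C1), (C2) and (C4) hold. There is $c>0$ such that the following statements hold for all large $n$.
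\begin{enumerate}
\item[(1)] If every binary observed vertex of $R\setminus V$ has at most one child in $R$, then
\[
\Rn\ge c\,n^{-s/(2s+\kappa)}.
\]
\item[(2)] Suppose that the treatment $D$ in (C4) starts a directed path $D\to w\to\dots\to Y$ whose later vertices lie outside $A\cup V$, where $w=Y$ is allowed. Put $S=F_D\cap F_w\cap O_c$, $d_0=|S|$ and $k_0=|S\cap T|$. Then
\[
\Rn\ge c\left\{n^{-s/(2s+k_0)}+n^{-4s/(4s+d_0+k_0)}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under (C1)--(C4), the minimax exponent equals $\rho$ in each of the following cases:
\begin{enumerate}
\item[(1)] the hypothesis of Theorem~\ref{th:lower}(1) holds and $d+\lambda\le4s+4\kappa$;
\item[(2)] the hypothesis of Theorem~\ref{th:lower}(2) holds with $d_0=d$ and $k_0=\bk$, and $s>0$ is arbitrary.
\end{enumerate}
\end{corollary}

\subsection{Further study of the rough regime}

In case (2) of Corollary~\ref{cor} we have $\lambda=\kappa=\bk$. That case therefore does not show whether the term $\min(2\kappa,\bk)$ is needed when $\bk>\kappa$. The next theorem shows that it is, even for an unconfounded binary treatment.

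\begin{theorem}\label{th:sharp}
Let $0\le\kappa\le\bk\le d$ be integers with $d\ge1$. There is a graph with these three numbers such that
\begin{enumerate}
\item[(a)] $A$ is a single binary treatment, all of whose parents are observed;
\item[(b)] $V$ consists of continuous pretreatment covariates;
\item[(c)] for every $s>0$ and every interior $v$, the minimax exponent of $\tau=\theta(1,v)-\theta(0,v)$ under (C1) and (C2) is $\rho$.
\end{enumerate}
Consequently, $\rho$ is the smallest minimax exponent among identifiable effects with given $(s,\kappa,\bk,d)$.
\end{theorem}

\begin{remark}
The form of $\lambda$ can be read from the construction. Two mechanisms that oscillate together, with amplitude $h^s$ at scale $h$, can conceal an effect of size $h^{2s}$. They are harder to detect when they are concentrated near the target point in more coordinates of $T$. A mechanism involves at most $\bk$ such coordinates. The concealed effect is a product of two relevant factors of size $h^s$, so it involves at most $2\kappa$ of them.
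\end{remark}

\section{Applications}\label{sec:app}

Conditions (C1), (C2) and (C4) are assumed throughout this section.

\paragraph{Model 1: baseline covariates.}
Let $X\in[0,1]^p$ follow a complete graph, and let its coordinates be parents of every other vertex. The other observed variables are binary. They may form any graph, with any hidden variables, in which $D$ is an ancestor of $Y$ and the effect of $D$ given $V=X_1\in[0,1]^k$ is identifiable. This includes the unconfounded model of Li, Zhou and Zhu (2020), as well as the front-door and napkin graphs. Here $d_0=d=p$ and $k_0=\bk=k$, so by Corollary~\ref{cor}(2) the minimax exponent is
\[
\min\left\{\frac{s}{2s+k},\ \frac{4s}{4s+p+k}\right\}.
\]
The oracle exponent is attained exactly when $s\ge(p-3k)/4$, and hence for every $s>0$ if $p\le3k$. For comparison, the usual product-rate condition for a first-order doubly robust estimator (Kennedy, 2023) becomes $s\ge(p-2k)/2$ in this model. For $p=15$ and $k=1$, the two thresholds are $3$ and $6.5$.

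\paragraph{Model 2: sequential and continuous treatments.}
Let continuous covariates, $p$ in total, alternate with treatments, $e$ of which are continuous. Every variable is observed and depends on its whole past. Condition on $k$ covariates, and compare two regimes that differ in the last treatment. Corollary~\ref{cor}(2), applied to the last treatment and $w=Y$, gives the exponent
\[
\min\left\{\frac{s}{2s+k+e},\ \frac{4s}{4s+p+k+2e}\right\}.
\]
For the contrast between two points of a dose--response curve, this is $\min\{s/(2s+1),\,4s/(4s+p+2)\}$.

\paragraph{Model 3: measurements of a hidden state.}
Let a hidden variable $U$ be the only parent of each of $p$ continuous covariates. Let $Y$ have parents $U$ and $D$, and let the parents of the binary treatment $D$ be $d\ge1$ of the covariates. Condition on any $k\ge1$ covariates. Then $\kappa=1$ and $\lambda\le2$. By Corollary~\ref{cor}(1), the exponent is $s/(2s+1)$ whenever $d\le4s+2$, whatever $p$ and $k$ are. For $k\ge2$ this exceeds the exponent $s/(2s+k)$ of ordinary kernel smoothing in $k$ dimensions.

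\section{Conclusion}\label{sec:concl}

Under overlap and a common H\"older order, three counts taken from the graph give a rate for every identifiable conditional treatment effect at every smoothness level. The exponent is exact in the worst case, and for the individual graphs covered by Corollary~\ref{cor}. The affiliation idea of Li, Zhou and Zhu (2020) thus governs rates as well as variances, and in the rough regime it extends to mechanisms on which the effect does not depend.

Several questions remain open. We have not found the exponent of each individual graph in the rough regime, nor the exact logarithmic factor. The constant and the power of the logarithm in Theorem~\ref{th:upper} grow with the graph, and we have not examined finite-sample performance. Mechanisms of unequal smoothness are covered only through their smallest order.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
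\setcounter{equation}{0}

We begin with notation and elementary facts.

\begin{description}
\item[(1)] $C$ denotes a constant that may change from line to line, and $x\lessapprox y$ means $x\le C(\log n)^Cy$. In the upper bound we may assume that $n$ is large. By (C1) and (C2), $f$ and $q$ take values in $[c_0^N,L^N]$.

\item[(2)] Write a point of the sample space as $(t,x')$ with $t=x_T$, and put $\|g\|_*=\sup_t\|g(t,\cdot)\|_2$.

\item[(3)] For $i\ge1$, the range of $\Delta_i$ has an orthonormal basis $2^{(i-1)/2}\psi_b(2^{i-1}x-m)$, $0\le m<2^{i-1}$, where the finitely many $\psi_b$ are bounded and supported on $[0,1]$. Take tensor products, using $1$ and $2x-1$ for binary variables. This gives a \emph{localized basis} for $\Delta_\bi$. It has at most $C2^{|\bi|}$ members, each bounded by $C2^{|\bi|/2}$, and at most $C$ of them are nonzero at any point. The kernel of $\Delta_\bi$ therefore has $L_1$ norm at most $C$ in each argument, and its diagonal is at most $C2^{|\bi|}$.

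\item[(4)] If $H$ is a Hadamard matrix of order $2^{i-1}$, the functions $\sum_mH_{m'm}\psi_b(2^{i-1}x-m)$ form another orthonormal basis of the range of $\Delta_i$. They are bounded by $C$, since the summands have disjoint supports. Hence $\mathcal W_l$ has a \emph{flat basis}, that is, an orthonormal basis bounded by $C$ uniformly in $l$.
\end{description}

For $l\le J$ and $g\in\mathcal W_l$, item (3) gives
\begin{equation}\label{eq:sizes}
\dim\mathcal W_l\lessapprox2^{dl},\qquad
\|g\|_*^2\lessapprox2^{\bk l}\|g\|_2^2,\qquad
\|K_z\|_1\lessapprox1,\qquad
\|K_z\|_2^2\lessapprox2^{\kappa J}.
\end{equation}
For the second bound, note that $g(\cdot,x')$ lies in the range of $\sum_{|\bi_T|\le\bk l}\Delta_{\bi_T}$. The Cauchy--Schwarz inequality gives $g(t,x')^2\lessapprox2^{\bk l}\|g(\cdot,x')\|_2^2$, and we integrate over $x'$.

\begin{lemma}\label{lem:decay}
Let $g(x)=\int\prod_jg_j(x,u)\,\nu(du)$ on a unit cube, where $\nu$ is a probability measure and there are at most $N$ factors. Suppose that $g_j(\cdot,u)$ depends only on the coordinates in $E_j$ and has H\"older norm at most $L$. Let $S$ be a set of coordinates with $|E_j\cap S|\le e$ for every $j$. If $l\ge0$ is an integer and $|\bi_S|>el$, then
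\[
\|\Delta_\bi g\|_\infty\le C(1+l)^N2^{-sl}.
\]
Moreover, $g=\sum_\bi\Delta_\bi g$, with absolute and uniform convergence.
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{lem:decay}.}
By Fubini's theorem it suffices to prove the bound for fixed $u$. Approximate $g_j$ by its Taylor polynomials on the dyadic cubes of side $2^{-m}$, and take successive differences. This gives $g_j=\sum_{m\ge0}g_{j,m}$, where $g_{j,m}$ is a polynomial of degree less than $\lceil s\rceil$ on each such cube and $\|g_{j,m}\|_\infty\le C2^{-sm}$.

In the coordinate $b$, the product $\prod_jg_{j,m_j}$ lies in the range of $P_{m(b)}$, where $m(b)=\max\{m_j:b\in E_j\}$ and $\max\emptyset=0$. So $\Delta_\bi$ annihilates the product unless $i_b\le m(b)$ for every $b$. In that case
\[
el<|\bi_S|\le\sum_{b\in S}m(b)\le e\sum_jm_j,
\]
which forces $\sum_jm_j>l$. The operators $\Delta_\bi$ are uniformly bounded in the supremum norm, and summing $2^{-s\sum_j m_j}$ over these tuples gives the bound.

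Taking $S$ to be all the coordinates shows that the series converges absolutely. Its sum is $g$, because the tensor powers of $P_m$ approximate the continuous function $g$ uniformly. \hfill$\Box$

\medskip
Fix the binary variables. Apply Lemma~\ref{lem:decay} to $f$ with $(S,e)=(O_c,d)$ and with $(S,e)=(T,\bk)$. Apply it to $q$ with $(S,e)=(T,\kappa)$, letting $u$ collect the integration variables in \eqref{eq:q}. Since $\Phi(f)=q$, we obtain
\begin{equation}\label{eq:approx}
\|\Pi_lf\|_\infty\le C(1+l)^C2^{-sl},\qquad |\Psi(f)-q(z)|\lessapprox2^{-sJ}.
\end{equation}
If $\kappa=0$, then $\Psi(f)=q(z)$ exactly.

\begin{lemma}\label{lem:deriv}
On the set of measurable $g$ with values in $[c_0^N/2,\,2L^N]$, the map $\Phi$ is infinitely differentiable in the supremum norm. For $1\le m\le4$, and for $\|\cdot\|$ equal to any of $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_*$,
\[
\big\|\Phi^{(m)}(g)[g_1,\dots,g_m]\big\|\le C\|g_1\|\prod_{i=2}^m\|g_i\|_\infty .
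\]
Consequently,
\begin{equation}\label{eq:deriv}
\big|\Psi^{(m)}(g)[g_1,\dots,g_m]\big|\le C\min\big\{\|K_z\|_2\|g_1\|_2,\ \|K_z\|_1\|g_1\|_*\big\}\prod_{i=2}^m\|g_i\|_\infty .
\end{equation}
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{lem:deriv}.}
We use induction on the construction of $\Phi$, starting from the identity map. No subtraction occurs, so every intermediate function lies between two positive constants.

Integration over one variable is a contraction in each of the three norms, by the inequalities of Jensen and Minkowski. For a product or a reciprocal, the Leibniz and chain rules express the derivative as a finite sum of products. In each product, exactly one factor contains $g_1$. Bound that factor in $\|\cdot\|$ and the others in $\|\cdot\|_\infty$. This proves the first inequality.

Finally, $K_z$ is a function of $t$ times a fixed multiple of an indicator of the binary variables. Hence $|\int K_zg\,d\mu|\le C\|K_z\|_1\|g\|_*$. Together with the Cauchy--Schwarz inequality, this gives \eqref{eq:deriv}. \hfill$\Box$

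\medskip
\noindent\textsc{Proof of Theorem \ref{th:upper}.}
Write $b=\log_2n$. The definition of $J$ gives $2^{-sJ}\le Cn^{-\rho}$ and
\begin{equation}\label{eq:J}
(2s+\kappa)J\le b,\qquad(4s+d+\lambda)J\le4b .
\end{equation}

\emph{Step 1: the pilot.} The localized basis functions of level at most $l_0$ are bounded by $C2^{dl_0/2}$ and have variance at most $L^N$. Also $2^{(2s+d)l_0}\le n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all their empirical coefficients are within $C(\log n/n)^{1/2}$ of the true ones. On this event,
\[
\|\hat f^{(0)}_l-\Pi_lf\|_\infty\lessapprox(2^{dl_0}/n)^{1/2}\le2^{-sl_0}\qquad(l\le l_0).
\]
By \eqref{eq:approx}, the pilot is then not replaced by $1$. Put $\delta=f-\tilde f$ and $\delta_l=\Pi_l\delta$. Then $\delta=\sum_l\delta_l$ and
\begin{equation}\label{eq:delta}
\|\delta_l\|_\infty\lessapprox(1+l)^C2^{-s\max(l,l_0)},\qquad\|\delta\|_\infty\lessapprox n^{-s/(2s+d)} .
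\end{equation}
The complementary event contributes at most $C/n$ to the risk, because the final estimator is truncated. From now on we condition on a pilot that satisfies \eqref{eq:delta}.

\emph{Step 2: the bias.} By Taylor's theorem, \eqref{eq:sizes} and \eqref{eq:deriv},
\[
\Big|\Psi(f)-\Psi(\tilde f)-\sum_{m=1}^3\frac1{m!}\Psi^{(m)}(\tilde f)[\delta,\dots,\delta]\Big|\lessapprox\|\delta\|_\infty^4\lessapprox n^{-4s/(2s+d)}\le n^{-\rho}.
\]
The three remaining subsamples are independent. So the mean of \eqref{eq:est} is obtained by replacing each $\hat\delta^{(r)}_l$ by $\delta_l$. It differs from the cubic Taylor polynomial only by the tuples with $l_1+\dots+l_m>J$. By \eqref{eq:deriv} and \eqref{eq:delta}, their total is
\[
\lessapprox\sum_{m\le3}\ \sum_{l_1+\dots+l_m>J}\ \prod_{i=1}^m(1+l_i)^C2^{-sl_i}\lessapprox2^{-sJ}.
\]
With \eqref{eq:approx}, the bias is $\lessapprox n^{-\rho}$.

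\emph{Step 3: the variance.} Write $\hat\delta^{(r)}_l=\delta_l+\varepsilon^{(r)}_l$. In any orthonormal basis of $\mathcal W_l$, the coefficient vector of $\varepsilon^{(r)}_l$ has mean zero and covariance at most $(C/n)I$, because $f\le L^N$.

Expand \eqref{eq:est} by multilinearity. The random part is a sum of $\lessapprox1$ terms. Each term has a noise component in $u\in\{1,2,3\}$ slots and some $\delta_l$ in the remaining slots. The derivatives are symmetric, so we may place the noise in the first $u$ slots, with levels
\[
l_1\ge\dots\ge l_u,\qquad l_1+\dots+l_u\le J .
\]
The noise components come from different subsamples. The covariance of their tensor product is therefore at most $(C/n)^uI$, and the second moment of the term is at most
\[
(C/n)^u\sum_{e_1,\dots,e_u}\big|\Psi^{(m)}(\tilde f)[e_1,\dots,e_u,\delta_\cdot,\dots]\big|^2,
\]
where $e_i$ runs over the flat basis of $\mathcal W_{l_i}$.

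For fixed $e_2,\dots,e_u$, the sum over $e_1$ is the squared norm of a linear functional on $\mathcal W_{l_1}$. By \eqref{eq:sizes}, \eqref{eq:deriv} and \eqref{eq:delta}, it is $\lessapprox2^{\min(\kappa J,\,\bk l_1)}$. Hence the second moment is
\begin{equation}\label{eq:var}
\lessapprox2^{B-ub},\qquad B=\min(\kappa J,\bk l_1)+d(l_2+\dots+l_u).
\end{equation}
Put $\sigma=l_2+\dots+l_u$. Then $\sigma\le(u-1)J/u$ and $l_1\le J-\sigma$, so
\[
B\le\min\{\kappa J+d\sigma,\ \bk J+(d-\bk)\sigma\}.
\]
Both expressions are nondecreasing in $\sigma$, since $\bk\le d$. Using \eqref{eq:J}, we find
\begin{align*}
u=1:&\qquad B\le\kappa J\le b-2sJ,\\
u=2:&\qquad B\le\tfrac12(\lambda+d)J\le2b-2sJ,\\
u=3:&\qquad B\le\tfrac12\lambda J+\tfrac23dJ\le\tfrac34(\lambda+d)J\le3b-3sJ .
\end{align*}
Every term thus has second moment $\lessapprox2^{-2sJ}$. It follows that $E|\hat q(z)-q(z)|\lessapprox n^{-\rho}$, uniformly in $z$. The ratio in \eqref{eq:q} is Lipschitz on $[c_0^N,L^N]^2$, which proves the pointwise bound.

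\emph{Step 4: the uniform bound.} The function $\theta$ is H\"older of order $\min(s,1)$ in its continuous arguments. So there is a grid with at most $n^C$ cells, on each of which $\theta$ oscillates by at most $1/n$. Compute $\hat\theta$ at one point of each cell on $\lceil C'\log n\rceil$ disjoint subsamples, and use the median throughout the cell. By Markov's inequality, each copy has error $\lessapprox n^{-\rho}$ with probability at least $3/4$. For large $C'$, Hoeffding's inequality and a union bound show that all the medians have such an error with probability at least $1-1/n$.

\emph{Step 5: the root-$n$ case.} Let $\kappa=0$ and $s>d/4$. Take $J=\lfloor\alpha b\rfloor$ with $1/(2s)<\alpha<2/d$. Now $K_z$ does not depend on $n$, and Step 2 gives a bias of $o(n^{-1/2})$. By \eqref{eq:var}, the terms with $u\ge2$ have second moment $O(n^{-1-\gamma})$ for some $\gamma>0$. So do the terms with $u=1$ and $m\ge2$, because \eqref{eq:delta} supplies an extra factor $2^{-2sl_0}$ up to logarithms. The remaining terms add up to $\Psi'(\tilde f)[\sum_{l\le J}\varepsilon^{(1)}_l]$, whose variance is at most $C\|K_z\|_2^2/n$ by \eqref{eq:deriv}. \hfill$\Box$

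\medskip
All the lower bounds use the following standard lemma.

\begin{lemma}\label{lem:test}
Let $P_0$ and $P_\omega$, $\omega\in\{-1,1\}^M$, be laws of models in the class, with or without the hidden variables included. Suppose that $dP_\omega/dP_0=1+\sum_m\omega_mg_m$, where the $g_m$ have disjoint supports and $\int g_m^2\,dP_0\le\eta$. If $Mn^2\eta^2\le1$ and $|\tau(P_\omega)-\tau(P_0)|\ge\Gamma$ for every $\omega$, then $\Rn\ge\Gamma/8$.
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{lem:test}.}
Let $\bar P$ be the average of the $P_\omega^n$. For independent uniform $\omega$ and $\omega'$,
\[
1+\chi^2(\bar P,P_0^n)=E\Big(1+\sum_m\omega_m\omega'_m\int g_m^2\,dP_0\Big)^n\le\cosh(n\eta)^M\le e^{1/2}.
\]
The total variation distance is therefore at most $1/2$. The test that rejects $P_0$ when $|\hat\tau-\tau(P_0)|\ge\Gamma/2$ then has error probabilities summing to at least $1/2$. Each error entails a loss of at least $\Gamma/2$. \hfill$\Box$

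\medskip
We fix some building blocks. Let $\phi$ be smooth and supported in $(-1/2,1/2)$, with $\phi(0)=1$ and $\int\phi=0$. Let $1/h$ be an integer. For $S\subset O_c$, let $\phi_1,\dots,\phi_M$ be the $M=h^{-|S\setminus T|}$ functions
\[
\prod_{i\in S}\phi\{(x_i-x_i^*)/h\}.
\]
Here $x_i^*$ is the coordinate of $(a,v)$ if $i\in T$, and is the midpoint of one of the $1/h$ grid intervals if $i\notin T$. An empty product equals $1$. Put
\[
b^S_\omega=\epsilon h^s\sum_m\omega_m\phi_m .
\]
The $\phi_m$ have disjoint supports, and $\|\phi_m\|_2^2\le Ch^{|S|}$. For small $h$, the function $b^S_\omega$ integrates to zero in each coordinate of $S$. Both $b_\omega^S$ and its square have H\"older norm at most $C\epsilon$. At $x_T$ equal to the target point,
\begin{equation}\label{eq:square}
\int(b^S_\omega)^2\,dx_{S\setminus T}=\epsilon^2h^{2s}\|\phi\|_2^{2|S\setminus T|}.
\end{equation}

Let $\xi_j=2x_j-1$ if $x_j$ is binary, and $\xi_j=\cos(2\pi x_j)$ if it takes values in $[0,1]$. Let $\chi(x_D)=(x_D-a'_D)/(a_D-a'_D)$. Below, any mechanism that is not specified equals $1$. The constant $\epsilon>0$ is taken small enough that (C1), (C2) and the inequality $Mn^2\eta^2\le1$ hold.

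\medskip
\noindent\textsc{Proof of Theorem \ref{th:lower}.}
Give the hidden variables the state space $[0,1]$ with Lebesgue measure.

\emph{Part (1).} Let $\mathcal E$ be the set of edges $u\to w$ with $u,w\in R$ and $u\notin V$. The graph $(R,\mathcal E)$ is connected. Every vertex of $R\setminus(V\cup\{Y\})$ has an outgoing edge in $\mathcal E$, and a binary one has exactly one.

To the $i$th edge $e$ leaving $u$, attach the function $\zeta_e=\xi_u$ if $u$ is binary, and $\zeta_e=\cos(2\pi3^ix_u)$ otherwise. For exponents $n_e\in\{0,1,2\}$, the integral $\int\prod_e\zeta_e^{n_e}\,d\mu_u$ over the edges leaving $u$ is zero if some $n_e=1$, and is positive otherwise. This holds because $\sum_im_i3^i=0$ with $|m_i|\le2$ forces every $m_i$ to be zero.

For $w\in R$, let $\Xi_w$ be the product of $\zeta_e$ over the edges of $\mathcal E$ incident to $w$, multiplied by $\xi_Y$ if $w=Y$. Set $f_w=1+c_w\Xi_w$. Here $c_w$ is a small function of the variables in $F_w\cap(A\cup V)$, and it has mean zero in $x_w$ if $w\in V$. Each $f_w$ is then a conditional density.

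Expand $\prod_{w\in R}f_w$ as a sum over subsets of $R$. The integral in \eqref{eq:q} kills a subset if some edge of $\mathcal E$ has exactly one endpoint in it. By connectedness, only $\emptyset$ and $R$ survive. Hence, for a constant $\gamma>0$,
\[
q=1+\gamma\,\xi_Y\prod_{w\in R}c_w,\qquad\theta=\frac12+\frac\gamma2\prod_{w\in R}c_w .
\]

Choose $j\in R$ with $|F_j\cap T|=\kappa$, and put $S=F_j\cap T$, so that $M=1$. For $w\ne j$, take $c_w$ equal to
\begin{itemize}
\item $\epsilon$, if $w\notin V$;
\item $\epsilon\xi_w$, if $w\in V$ is binary;
\item $\epsilon\cos\{2\pi(x_w-v_w)\}$, if $w\in V$ is continuous.
\end{itemize}
Take $c_j=b^S_\omega$, multiplied by $\xi_j$ if $j$ is a binary member of $V$. Finally, for one child $w\in R$ of $D$, multiply $c_w$ by $\chi$. This makes $\theta(a',v)=1/2$.

Let $P_0$ be the same model with $c_j=0$. Then $\tau(P_0)=0$, $|\tau(P_\omega)|\ge ch^s$ and $\eta\le C\epsilon^2h^{2s+\kappa}$. Lemma~\ref{lem:test} with $1/h=\lceil n^{1/(2s+\kappa)}\rceil$ proves part (1).

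\emph{Part (2).} For each edge $u\to u'$ of the path after $w$, set $f_{u'}=1+\epsilon\xi_u\xi_{u'}$. Let $P_0$ have $f_D=f_w=1$, so that $\tau(P_0)=0$. The vertices of $S$ are $D$ or parents of $D$, so none lies on the path after $D$. If $f_w=1+\xi_w\chi g$ for a function $g$ of $x_D$ and $x_S$, integrating along the path gives
\begin{equation}\label{eq:path}
\tau=\gamma\int g\,dx_{S\setminus T}\quad\text{at the point }(a,v),
\end{equation}
where $\gamma>0$ is a constant.

First take $f_D=1$ and $g=b_\omega^{S\cap T}$. As in part (1), Lemma~\ref{lem:test} gives the term $n^{-s/(2s+k_0)}$. If $S\subset T$, this term dominates the other one and the proof is complete.

Suppose now that $S\not\subset T$. Put $\beta=\xi_Db^S_\omega$ if $D$ is binary. Put $\beta=b^S_\omega$ if $D$ is continuous, in which case $D\in S$. In both cases $\beta$ has mean zero in $x_D$. Set
\[
f_D=1+\beta,\qquad f_w=1+\xi_w\chi(\beta-\beta^2).
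\]
The likelihood ratio with respect to $P_0$ is
\[
f_Df_w=1+\beta+\xi_w\chi(\beta-\beta^3).
\]
The quadratic terms have cancelled. So the ratio has the form required in Lemma~\ref{lem:test}, with $M=h^{-(d_0-k_0)}$ and $\eta\le C\epsilon^2h^{2s+d_0}$. Since $\int\beta\,dx_{S\setminus T}=0$, equations \eqref{eq:square} and \eqref{eq:path} give $|\tau(P_\omega)|\ge ch^{2s}$. Finally,
\[
Mn^2\eta^2\le C\epsilon^4n^2h^{4s+d_0+k_0},
\]
and we take $1/h=\lceil n^{2/(4s+d_0+k_0)}\rceil$. \hfill$\Box$

\medskip
\noindent\textsc{Proof of Corollary \ref{cor}.}
In case (1), $\rho=s/(2s+\kappa)$. In case (2), $w\in R$, so $\kappa\ge k_0=\bk$ and hence $\lambda=\kappa=k_0$. In both cases the exponents in Theorems~\ref{th:upper} and \ref{th:lower} agree. \hfill$\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{th:sharp}.}
Take continuous vertices without parents: a set $V$ of size $\bk$ and a set $X'$ of size $d-\lambda$. Let $V_1$ and $V_2$ be disjoint subsets of $V$ of sizes $\kappa$ and $\lambda-\kappa$. Put $S=V_1\cup V_2\cup X'$, so that $|S|=d$. Add hidden vertices $U,U'$ and binary observed vertices $W,W',D,Y$, with the following parents:
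\[
\begin{array}{c|c|c|c|c|c}
U&U'&W&W'&D&Y\\\hline
\emptyset&V_2&S\cup\{U\}&V&S\cup\{W\}&V_1\cup X'\cup\{U,U',D\}
\end{array}
\]
With $A=\{D\}$ we have $R=\{Y,U,U'\}\cup X'$. The three numbers are $\kappa$, $\bk$ and $d$, attained at $Y$, $W'$ and $W$ respectively; here we use $\lambda-\kappa\le\kappa$. The parents of $D$ are observed, so the effect is identifiable. Theorem~\ref{th:upper} gives the upper bound, and Theorem~\ref{th:lower}(1) gives the lower bound $cn^{-s/(2s+\kappa)}$. It remains to prove that $\Rn\ge cn^{-4s/(4s+d+\lambda)}$.

Let $U$ and $U'$ be binary, and write $b=b^S_\omega$. The square $b^2$ does not depend on $\omega$, and it factors as $r_1r_2$, where
\[
r_2=\epsilon h^s\prod_{i\in V_2}\phi^2\{(x_i-v_i)/h\}
\]
and $r_1$ is $\epsilon h^s$ times the sum of the squared bumps in the coordinates $V_1\cup X'$. Both factors have H\"older norm at most $C\epsilon$. Define
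\begin{align*}
f_{U'}&=1+\xi_{U'}r_2,& f_W&=1+\xi_W\xi_Ub,\\
f_D&=1+\xi_D\xi_Wb,& f_Y&=1+\epsilon\xi_Y(\xi_U-\xi_D\xi_{U'}r_1).
\end{align*}
Let $P_0$ be the model with $b=r_1=r_2=0$. Its observed density is $1$, and $\tau(P_0)=0$.

Under $P_\omega$, integrating out $U$ and $U'$ gives the observed density
\[
(1+\xi_D\xi_Wb)\,(1+\epsilon\xi_Y\xi_Wb-\epsilon\xi_Y\xi_Db^2)
=1+\xi_W\{\xi_Db+\epsilon\xi_Y(b-b^3)\}.
\]
This has the form required in Lemma~\ref{lem:test}, with $M=h^{-(d-\lambda)}$ and $\eta\le C\epsilon^2h^{2s+d}$. On the other hand, \eqref{eq:q} gives
\[
\tau(P_\omega)=-\epsilon\int r_1r_2\,dx_{X'}=-\epsilon\int b^2\,dx_{X'},
\]
so $|\tau(P_\omega)|\ge ch^{2s}$ by \eqref{eq:square}. Since $Mn^2\eta^2\le C\epsilon^4n^2h^{4s+d+\lambda}$, the choice $1/h=\lceil n^{2/(4s+d+\lambda)}\rceil$ completes the proof. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
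\item Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. \emph{J. Bus. Econom. Statist.} 33, 485--505.
\item Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. \emph{J. Mach. Learn. Res.} 23. arXiv:2003.12659.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
\item Bos, T. and Schmidt-Hieber, J. (2024). A supervised deep learning method for nonparametric density estimation. \emph{Electron. J. Stat.} 18. arXiv:2306.10471.
\item D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
\item Guo, A. and Nabi, R. (2024). Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962.
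\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Huang, Y. and Valtorta, M. (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. \emph{Proc. AAAI}.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jung, Y., Tian, J. and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. \emph{Proc. AAAI}.
\item Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17. arXiv:2004.14497.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 793--816.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
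\item Kivva, Y., Etesami, J. and Kiyavash, N. (2023). On identifiability of conditional causal effects. \emph{Proc. UAI}. arXiv:2306.11755.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
\item Li, L., Zhou, N. and Zhu, L. (2020). Outcome regression-based estimation of conditional average treatment effect. arXiv:2009.10482.
\item Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Shachter, R. D. (1998). Bayes-ball: the rational pastime. \emph{Proc. UAI}.
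\item Shpitser, I. and Pearl, J. (2006). Identification of conditional interventional distributions. \emph{Proc. UAI}. arXiv:1206.6876.
\item Tian, J. (2004). Identifying conditional causal effects. \emph{Proc. UAI}. arXiv:1207.4161.
\end{list}

\end{document}
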